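# BENIGN MISFITTING BEYOND ROTATION INVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider Gaussian regression with $n$ examples, dimension $d$, and spike strengths $\gamma_1\ge\dots\ge\gamma_p$. When $d/\gamma_p^2\ll n\ll d/\gamma_1$, an accurate linear predictor is known to need diverging training loss, provided that it lies in the training span or that the spikes have a rotation-invariant law. We remove both provisos. For spikes with independent coordinates from a general light-tailed law, we determine the smallest test risk of any learned linear predictor at every level of training loss, and we give a rule that attains it. If the law matches exactly the first $k$ Gaussian moments, misfitting is unavoidable if and only if $n\ll d/\gamma_1^{1+1/k}$. An interpolating rule learns every target if and only if $n\gg d/\gamma_p^{1+1/k}$. The known window is the endpoint $k=\infty$. Matching the *rate* of the best span predictor, however, requires misfitting throughout the window under every such law. The lower bounds tolerate $o(d/\gamma_1)$ nats of side information, and this order is sharp.

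## 1 WHY THE LAW OF THE SPIKES MATTERS

Is benign misfitting a limit on learning, or a consequence of rotational symmetry? Ranade & Sahai (2026) found the phenomenon in a deterministic design with one spike. Anonymous (2027, Theorem 1) proved it for Gaussian data with $p$ unequal spikes in the window

$$p\ll n,\qquad d/\gamma_p^2\ll n\ll d/\gamma_1 . \tag{1}$$

Write $\tau=d/n$. In this window some linear combination of the training inputs has vanishing test risk. Yet every such *span predictor* with risk at most $\nu<1$ has training loss at least

$$(1-o(1))(1-\sqrt\nu)^2(\tau/\gamma_1)^2\to\infty. \tag{2}$$

Their Theorem 2 transfers this bound to other linear predictors by reflecting the spikes across the training span.

The reflection argument needs a spike and its mirror image to be equally plausible. This fails for simple models, such as sensors with independent uniformly distributed gains. It is tempting to think the failure harmless. Each spike coordinate is observed at a vanishing signal-to-noise ratio $\gamma_j/\tau$, and in a related weak-signal problem the prior on these coordinates matters only through its variance (Montanari & Wu, 2022).

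We show that it changes the exponent of the threshold. Theorem 1 gives the exact train–test frontier over all learning rules in the whole window (1). For one spike with uniform coordinates and noiseless labels, (2) holds for every rule when $n\ll d/\gamma^{4/3}$. When $n\gg d/\gamma^{4/3}$, some rule has zero training loss and vanishing risk, although every span predictor that fits is useless until $n$ is of order $d/\gamma$. Corollary 3 shows that, among the laws we consider, only the Gaussian forces misfitting in all of (1). Theorem 2 identifies what is universal: no rule beats the best span predictor, and coming within a constant factor of its risk costs its full training loss.

Inflated interpolators, negative ridge and negatively shifted gradient descent (Freeman, 2025; Tsigler & Bartlett, 2023; Zhao, 2026) all stay in the span. Our rule leaves it by applying polynomials to the entries of principal components, as in the entrywise denoising of Zhong et al. (2022). Appendix C credits the remaining ingredients.

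## 2 ONE MOMENT FIXES THE TRAIN–TEST FRONTIER

Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$ with $\gamma_p>1$, and let $\beta\in\mathbb R^p$ be a unit target. Draw $V\in\mathbb R^{d\times p}$ with independent entries from a fixed law $\pi$ of mean zero and variance one. Given $V$, the training and test pairs are independent copies of

$$x=A\xi+g,\qquad y=\theta^\top x+\sigma\zeta,\qquad A=V\Gamma^{1/2}/\sqrt d,\qquad\theta=A\Gamma^{-1}\beta, \tag{3}$$

where $\xi\in\mathbb R^p$, $g\in\mathbb R^d$ and $\zeta\in\mathbb R$ are independent standard Gaussians, and $0\le\sigma\le1$.

The input covariance is $\Sigma=I+AA^\top$. For $\sigma=0$ and given $V$, this is the model of Anonymous (2027), with strengths $(1+o_P(1))\gamma_j$ and label variance $1+o_P(1)$. Gaussian $\pi$ makes the spike directions rotation invariant. We assume throughout:

**(A1)** There is $K\ge1$ such that, for all $t\in\mathbb R$ and $\lambda\in[0,1]$, the law proportional to $e^{tv-\lambda v^2/2}\pi(dv)$ exists and has variance at most $K^2$.

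**(A2)** Either $\pi$ has a bounded density, or $\sigma>0$ and $\log(1/\sigma)\ll\tau/\gamma_1$.

All bounded laws satisfy (A1), as does the Gaussian. Taking $\lambda=0$ shows that $\pi$ is sub-Gaussian. Assumption (A2) prevents a rule from decoding $\theta$ from the digits of one label.

Collect the training inputs in the columns of $X\in\mathbb R^{d\times n}$, their factors $\xi$ in the rows of $\Xi\in\mathbb R^{n\times p}$, and their labels in $\vec y$. The excess test risk and the training loss are

$$\mathcal E(u)=(u-\theta)^\top\Sigma(u-\theta),\qquad L(u)=\|X^\top u-\vec y\|^2/n. \tag{4}$$

Put $B=\|\Gamma^{-1}\beta\|$, so that $\tau B^2\le\tau/\gamma_p^2\to0$. Appendix A.1 shows that the simpler risk $\widetilde{\mathcal E}(u)=\|A^\top u-\beta\|^2+\|u\|^2$ satisfies

$$\sup_u\Big|\sqrt{\mathcal E(u)}-\sqrt{\widetilde{\mathcal E}(u)}\Big|=o_P(\sqrt\tau B). \tag{5}$$

A *learning rule* returns $\hat u\in\mathbb R^d$ as a measurable function of $(X,\vec y)$, an independent seed, and side information $T$. We require that $(V,T)$ be independent of the Gaussians in (3) and that the mutual information satisfy $I(V;T)\ll d/\gamma_1$. A rule may know $\pi,\Gamma,\beta,\sigma$.

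Everything except $\pi$ may vary with $n$. Constants $C$ depend only on $\pi$, and unmarked matrix norms are operator norms.

### 2.1 WHAT A RULE CAN GAIN OUTSIDE THE SPAN

Let $k\ge2$ be the largest integer such that the first $k$ moments of $\pi$ are those of $\mathcal N(0,1)$. Let $\kappa\neq0$ be the cumulant of order $k+1$, which is also the difference of the moments of that order. Define

$$s_j=\frac{\kappa^2}{k!}\,\frac{\gamma_j^{k+1}}{\tau^k},\qquad S=\operatorname{diag}(s_1,\dots,s_p). \tag{6}$$

For Gaussian $\pi$, set $k=\infty$ and $S=0$.

Here is the reason for (6). The data show each entry $v$ of spike $j$ roughly as $z=\rho v+\mathcal N(0,1)$, with $\rho^2=\gamma_j/\tau$. Linear functions of $z$ give span predictors. The first nonlinear term of $\mathbb E[v\mid z]$ is $\kappa\rho^k\mathrm{He}_k(z)/k!$, where $\mathrm{He}_k$ is the monic Hermite polynomial. Its variance is tiny, but the spike amplifies it by $\gamma_j$, and the product is $s_j$.

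For a training-loss budget $\ell\ge0$, define

$$\Phi(\ell)=\min\Big\{\sum_{j=1}^p\frac{(\beta_j-a_j)^2}{1+s_j}\;:\;a\in\mathbb R^p,\ \tau^2\|\Gamma^{-1}a\|^2\le\ell\Big\}. \tag{7}$$

**Theorem 1 (The frontier over all learning rules).** *Assume (1), (A1) and (A2), and take any sequences of unit targets $\beta$ and budgets $\ell\ge0$. For every learning rule and every fixed $\epsilon>0$,*

$$\mathbb P\{L(\hat u)\le\ell\ \text{ and }\ \mathcal E(\hat u)\le\Phi(\ell)-\epsilon\}\to0. \tag{8}$$

*Moreover, a rule that uses neither $\beta$ nor side information satisfies*

$$L(\hat u)\le\ell\ \text{ almost surely},\qquad\mathcal E(\hat u)-\Phi(\ell)\xrightarrow{\mathbb P}0. \tag{9}$$

In (7), $a$ is the part of the target produced inside the span, and it is paid for in training loss. Leaving the span then divides the remaining error on spike $j$ by $1+s_j$. In particular, the best risk of an interpolating rule is

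$$\Phi(0)=\sum_j\frac{\beta_j^2}{1+s_j}.$$

*Proof of the converse.* Fix a deterministic sequence $c\in\mathbb R^p$. We reveal $\Xi$ to the rule and write $\bar A=\mathbb E[A\mid X,\Xi]$. On an event of probability tending to one, Lemma A.2 gives vectors $c',c''$ determined by $\Xi$ such that $\|c'-c\|\le2\|\Gamma c\|/\tau$, $\|\Gamma c''\|\le\|\Gamma c\|$, and

$$\bar Ac'=X\Xi\Gamma c''/d+r,\qquad\|r\|\le(1+o_P(1))\|S^{1/2}c\|. \tag{10}$$

In particular $\|c'\|\le(1+o(1))\|c\|$. Lemma A.4 shows that the labels and side information add almost nothing:

$$|\hat u^\top(A-\bar A)c'|\le o_P(1)\,\|\hat u\|\,\|c\|. \tag{11}$$

Now decompose

$$c^\top\beta=(c-c')^\top\beta+c'^\top(\beta-A^\top\hat u)+\hat u^\top\bar Ac'+\hat u^\top(A-\bar A)c'.$$

We have $\|\Xi\|\le(1+o_P(1))\sqrt n$ and $\|X^\top\hat u\|\le\sqrt n\,(\sqrt{L(\hat u)}+O_P(1))$. Cauchy–Schwarz gives

$$\|c\|\,\|\beta-A^\top\hat u\|+\|S^{1/2}c\|\,\|\hat u\|\le\|(I+S)^{1/2}c\|\sqrt{\widetilde{\mathcal E}(\hat u)}.$$

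Substituting (10) and (11) into the decomposition therefore yields

$$c^\top\beta\le(1+o_P(1))\Big[\Big(\sqrt{L(\hat u)}+O_P(1)\Big)\frac{\|\Gamma c\|}{\tau}+\|(I+S)^{1/2}c\|\sqrt{\widetilde{\mathcal E}(\hat u)}\Big]. \tag{12}$$

By (7), $\sqrt{\Phi(\ell)}$ is the distance, in the norm $\|(I+S)^{-1/2}\cdot\|$, from $\beta$ to an ellipsoid with support function $\sqrt\ell\,\|\Gamma c\|/\tau$. By duality we may choose $c$ with

$$\|(I+S)^{1/2}c\|\le1,\qquad c^\top\beta-\sqrt\ell\,\|\Gamma c\|/\tau=\sqrt{\Phi(\ell)}.$$

For this choice, $\sqrt\ell\,\|\Gamma c\|/\tau\le1$ and $\|\Gamma c\|/\tau\le\gamma_1/\tau\to0$. On the event that $L(\hat u)\le\ell$ and $\mathcal E(\hat u)\le1$, (12) and (5) give $\sqrt{\Phi(\ell)}\le\sqrt{\mathcal E(\hat u)}+o_P(1)$. Since $\Phi\le1$, this proves (8). □

Section 4 proves (9).

## 3 THE BEST RATE ALWAYS REQUIRES MISFITTING

By Anonymous (2027, Theorem 1), the best span predictor in the noiseless model has risk asymptotic to $\tau B^2$ and training loss asymptotic to $\tau^2B^2$. That theorem applies conditionally on $V$. Its parameter $B^2$ becomes, up to label normalization,

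$$\theta^\top\Sigma^{-1}\theta=\beta^\top\Gamma^{-1}\big[I-(I+A^\top A)^{-1}\big]\Gamma^{-1}\beta=(1+o_P(1))B^2.$$

Both values turn out to be lower bounds for all rules, whatever $\pi$ is.

**Theorem 2 (No rule improves on the best span predictor).** *Assume (1), (A1) and (A2), and fix $\epsilon>0$ and $C_0\ge1$. For every learning rule, with probability tending to one,*

$$\mathcal E(\hat u)\ge(1-\epsilon)\tau B^2,\qquad\text{and}\qquad\mathcal E(\hat u)\le C_0\tau B^2\ \Longrightarrow\ L(\hat u)\ge(1-\epsilon)\tau^2B^2. \tag{13}$$

*Proof.* Work on the event $\mathcal E(\hat u)\le C_0\tau B^2$, since both claims are trivial outside it. Take $c=\tau\Gamma^{-2}\beta$ in (12). Then $c^\top\beta=\tau B^2$ and $\|\Gamma c\|/\tau=B$. Also

$$\|(I+S)^{1/2}c\|^2\le\tau B^2\max_j\frac{(1+s_j)\tau}{\gamma_j^2}=o(\tau B^2),$$

because $\tau/\gamma_p^2\to0$ and $s_j\tau/\gamma_j^2\le C\gamma_1/\tau\to0$.

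By (5), the last term of (12) is $o_P(\tau B^2)$. Since $\tau B\ge\tau/\gamma_1\to\infty$, we obtain $\sqrt{L(\hat u)}\ge(1-o_P(1))\tau B$. This is the second claim.

Next, $\|X\|^2=(1+o_P(1))d$ gives $\sqrt{L(\hat u)}\le(1+o_P(1))\sqrt\tau\,\|\hat u\|+O_P(1)$. Hence $\widetilde{\mathcal E}(\hat u)\ge\|\hat u\|^2\ge(1-o_P(1))\tau B^2$, and (5) gives the first claim. □

## 4 HOW DOES A RULE REACH THE FRONTIER? POLYNOMIALS OF DEGREE $k$ SUFFICE

The rule must separate the spikes first, because a mixture of many spikes looks nearly Gaussian. Set

$$\varepsilon=\max\{p/n,\ \gamma_1/\tau,\ \tau/\gamma_p^2\}^{1/4}\to0.$$

Hold out $\lceil\varepsilon n\rceil$ examples. Let $X'$ contain the other inputs, and let $X'_i$ be its $i$th row, written as a column. Split the $d$ coordinates into blocks $I_1,I_2,I_3$ with $|I_1|=|I_2|=\lceil\varepsilon d\rceil$.

1. **Find the factors.** Let the orthonormal columns of $Q$ be the top $p$ eigenvectors of $\sum_{i\in I_1}X'_iX_i'^\top$.
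2. **Separate the spikes.** Compute an orthogonal $p\times p$ matrix $O$ by fitting the cumulants of order $k+1$ of the vectors $Q^\top X'_i$, $i\in I_2$, as specified in Appendix B.1. Put $z_i=O^\top Q^\top X'_i$ for $i\in I_3$.
3. **Form features.** Let $\mathcal L$ be the space of vectors supported on $I_3$ with entries $u_i=\sum_jP_j(z_{ij})$, where the $P_j$ are polynomials of degree at most $k$.
4. **Select.** Let $\tilde u$ minimize the held-out squared loss over $u\in\mathcal L$ subject to $\|X'^\top u\|/\sqrt n\le\sqrt\ell+1/\varepsilon$.
5. **Meet the budget.** With $t=(1-\sqrt{\ell/L(\tilde u)})_+$, and $t=0$ if $L(\tilde u)=0$, return
$$\hat u=\tilde u-tX(X^\top X)^{-1}(X^\top\tilde u-\vec y).$$

For Gaussian $\pi$, use $O=I$ and polynomials of degree one. Step 2 is an exhaustive search, and we make no claim about its running time. It is unnecessary when $p=1$.

*Proof of (9).* Appendix B constructs $u^\circ\in\mathcal L$, without using the held-out examples, such that

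$$\mathcal E(u^\circ)\le\Phi(\ell)+o_P(1),\qquad\|X'^\top u^\circ\|/\sqrt n\le\sqrt\ell+O_P(1). \tag{14}$$

Thus $u^\circ$ is feasible in Step 4 with probability tending to one.

Condition on $V$ and on the retained examples with their factors. The residuals $y-u^\top x$, $u\in\mathcal L$, lie in a space of centered jointly Gaussian variables of dimension $O(p)=o(\varepsilon n)$. By (A.1), the held-out loss equals $(1+o_P(1))(\mathcal E(u)+\sigma^2)$ uniformly on $\mathcal L$. Hence $\mathcal E(\tilde u)\le\Phi(\ell)+o_P(1)$.

The held-out loss of $\tilde u$ is $O_P(1)$, so $\sqrt{L(\tilde u)}\le\sqrt\ell+1/\varepsilon+O_P(1)$. Step 5 multiplies the training residual by $1-t$, which gives $L(\hat u)\le\ell$. By (A.2), its cost is

$$\|\Sigma^{1/2}(\hat u-\tilde u)\|\le\sqrt{\frac{n\|\Sigma\|}{\lambda_{\min}(X^\top X)}}\,\Big(\sqrt{L(\tilde u)}-\sqrt\ell\Big)_+=O_P\Big(\frac{\sqrt{\gamma_1/\tau}}{\varepsilon}\Big)=O_P(\varepsilon).$$

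So $\mathcal E(\hat u)\le\Phi(\ell)+o_P(1)$. The reverse inequality is (8). □

## 5 MATCHING MORE MOMENTS WIDENS THE MISFITTING WINDOW

Say that *misfitting is unavoidable* if $\mathbb P\{\mathcal E(\hat u)\le\nu,\ L(\hat u)\le L(0)\}\to0$ for every rule, every sequence of targets, and every fixed $\nu\in(0,1)$. Read $1/k$ as zero when $k=\infty$.

**Corollary 3 (Sharp sample thresholds).** *Assume (1), (A1) and (A2).*

*(a) Fix $\nu\in(0,1)$ and $\epsilon>0$. For every rule, with probability tending to one,*

$$\mathcal E(\hat u)\le\nu\ \Longrightarrow\ L(\hat u)\ge\big(\sqrt{\Phi(0)}-\sqrt\nu-\epsilon\big)_+^2(\tau/\gamma_1)^2. \tag{15}$$

*(b) Misfitting is unavoidable if and only if $n\ll d/\gamma_1^{1+1/k}$. In that case every rule obeys (2).*

*(c) Some interpolating rule has $\mathcal E(\hat u)\to0$ in probability for every sequence of targets if and only if $n\gg d/\gamma_p^{1+1/k}$.*

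*Proof.* Every $a$ feasible in (7) has $\|a\|\le\gamma_1\sqrt\ell/\tau$, so $\sqrt{\Phi(\ell)}\ge\sqrt{\Phi(0)}-\gamma_1\sqrt\ell/\tau$. Let $\ell$ be the right side of (15). If $\ell>0$, then $\Phi(\ell)\ge\nu+\epsilon^2$, and (8) gives (a).

The condition in (b) is equivalent to $s_1\to0$. If it holds, then $\Phi(0)\to1$, and (a) applies while $L(0)=O_P(1)$. If it fails, take $\beta=e_1$ and $\ell=0$ in (9). The risk $1/(1+s_1)$ then stays away from one along a subsequence.

The condition in (c) is equivalent to $s_p\to\infty$, and $\sup_\beta\Phi(0)=1/(1+s_p)$. So (c) is Theorem 1 at $\ell=0$. □

For one spike, take $\pi$ uniform on $[-\sqrt3,\sqrt3]$ and $\sigma=0$. Then $k=3$ and $\kappa=-6/5$, so the optimal interpolating risk is

$$\Big(1+\frac{6}{25}\,\frac{\gamma^4n^3}{d^3}\Big)^{-1}+o(1).$$

Every $k\ge2$ occurs. Add to the Gaussian density a small multiple of the Legendre polynomial of degree $k+1$, restricted to $[-1,1]$. The first $k$ moments are unchanged and the next one changes. If the density ratio stays in $[1/2,3/2]$, then (A1) holds with $K^2=3$. Thus an arbitrarily small fixed perturbation of the Gaussian law changes the exponent.

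For unequal spikes, take the parameters of either family in Anonymous (2027, Section 5). There $n=M^2$, $d\sim M^7$, $p=M+1$, and the label variance is split equally between strengths $M^4$ and $M^3$. So $s_1\sim\kappa^2M^{4-k}/k!$ and $s_p\to0$.

| Gaussian moments matched | Limiting optimal interpolating risk |
|---|---|
| $k=2$ or $3$ | $1/2$ |
| $k=4$ | $\frac12+\frac12(1+\kappa^2/24)^{-1}$ |
| $k\ge5$, including Gaussian | $1$ |

## GUIDE TO THE PROOFS

| Statement used above | Remaining work | Where |
|---|---|---|
| (5) and norm bounds | Concentration | Appendix A.1 |
| (10) | Nonlinear part of the posterior mean | Appendix A.2 |
| (11) | Information carried by the labels | Appendix A.3 |
| (14) | Separating the spikes and constructing $u^\circ$ | Appendix B |

## A WHAT THE DATA REVEAL ABOUT THE SPIKES

### A.1 TWO STANDARD BOUNDS

Let $Z$ be an $m\times q$ matrix, $q\le m$, with independent, centered, isotropic rows of bounded sub-Gaussian norm. By Vershynin (2018, Theorem 4.6.1),

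$$\|Z^\top Z/m-I\|=O_P(\sqrt{q/m}). \tag{A.1}$$

Write $X=A\Xi^\top+G$ and apply (A.1) to $\Xi$, $V$ and $G$. Since $\|A\Xi^\top\|^2=O_P(\gamma_1n)=o_P(d)$,

$$\|\Xi^\top\Xi/n-I\|=o_P(1),\qquad\|X^\top X/d-I\|=o_P(1),\qquad\|\Sigma\|=O_P(\gamma_1). \tag{A.2}$$

For martingale differences $Y_i$, the inequalities of Burkholder and Minkowski give

$$\Big\|\sum_iY_i\Big\|_{L^4}^2\le C\sum_i\|Y_i\|_{L^4}^2. \tag{A.3}$$

To prove (5), note that $\mathcal E(u)=\|A^\top u-A^\top\theta\|^2+\|u-\theta\|^2$. So the square of the left side of (5) is at most $\|A^\top\theta-\beta\|^2+\|\theta\|^2$. With $v_i$ the rows of $V$, the vector

$$A^\top\theta=\frac1d\sum_i\Gamma^{1/2}v_iv_i^\top\Gamma^{-1/2}\beta$$

is an average of independent terms with mean $\beta$. Hence

$$\mathbb E\big[\|A^\top\theta-\beta\|^2+\|\theta\|^2\big]\le(1+C\operatorname{tr}\Gamma/d)\,\beta^\top\Gamma^{-1}\beta\le C\gamma_1B^2=o(\tau B^2).$$

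Here we used $\operatorname{tr}\Gamma/d\le(p/n)(\gamma_1/\tau)\to0$. This proves (5). Taking $u=0$ gives $\mathcal E(0)\to1$ in probability, and so $\|\vec y\|^2/n=O_P(1)$.

For the rest of Appendix A, choose $\delta\to0$ so that $\|\Xi\|^2\le(1+\delta)n$ with probability tending to one. Condition on such a $\Xi$. The estimates below are uniform in it. Put

$$F=\Xi\Gamma^{1/2}/\sqrt d,\qquad H=F^\top F,\qquad D=(1+\delta)\Gamma/\tau.$$

Then $H\preceq D$ and $\|D\|\to0$. The rows of $X$ are $X_i=Fv_i+G_i$, and the pairs $(v_i,X_i)$ are iid.

### A.2 THE POSTERIOR MEAN IS ALMOST IN THE SPAN

**Lemma A.1 (One coordinate).** *Let $z=\rho v+g$ with independent $v\sim\pi$ and $g\sim\mathcal N(0,1)$. Put $\eta=\mathbb E[v\mid z]-\rho z/(1+\rho^2)$. If $\pi$ is Gaussian, then $\eta=0$. Otherwise $\mathbb E\eta=0$ and, as $\rho\to0$,*

$$\mathbb E\eta^2\le(1+O(\rho))\,\kappa^2\rho^{2k}/k!,\qquad\mathbb E\eta^4=O(\rho^{4k}).$$

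*Proof.* The Gaussian case and $\mathbb E\eta=0$ are immediate. The density of $z$ relative to the standard Gaussian law $\varphi$ is $q(z)=\int e^{\rho vz-\rho^2v^2/2}\pi(dv)$. By Jensen's inequality, $q\ge e^{-\rho^2/2}$. Moreover,

$$q\eta=\int\Big(v-\frac{\rho z}{1+\rho^2}\Big)e^{\rho vz-\rho^2v^2/2}\,\pi(dv).$$

This integral vanishes when $\pi$ is replaced by $\varphi$. Subtract that integral and use the Hermite generating function. With $\Delta_m=\int v^m\,d(\pi-\varphi)$,

$$q\eta=\sum_{m\ge0}\frac{\rho^m}{m!}\Big(\Delta_{m+1}-\frac{\rho z\Delta_m}{1+\rho^2}\Big)\mathrm{He}_m(z).$$

Absolute moments of order $m$ under $\pi$ and $\varphi$ are at most $C^m\sqrt{m!}$. Gaussian hypercontractivity gives $\|\mathrm{He}_m\|_{L^8(\varphi)}\le7^{m/2}\sqrt{m!}$. So term $m$ has $L^4(\varphi)$ norm at most $C(C\rho)^m$, and the same bounds justify termwise integration.

Since $\Delta_m=0$ for $m\le k$ and $\Delta_{k+1}=\kappa$,

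$$q\eta=\kappa\rho^k\mathrm{He}_k/k!+O(\rho^{k+1})\quad\text{in }L^4(\varphi).$$

Now use $\mathbb E\eta^2=\int(q\eta)^2q^{-1}d\varphi$, $\mathbb E\eta^4=\int(q\eta)^4q^{-3}d\varphi$, and $\int\mathrm{He}_k^2\,d\varphi=k!$. □

**Lemma A.2 (All spikes).** *Equation (10) and the bounds preceding it hold with $c''=(I+D)^{-1}c$ and $c'=(I+\Xi^\top\Xi\Gamma/d)c''$.*

*Proof.* The bound on $\Gamma c''$ is immediate. The bound on $c'-c$ follows from

$$c'-c=\big(\Xi^\top\Xi/n-(1+\delta)I\big)\Gamma c''/\tau.$$

Fix a row $i$. Introduce an extra observation $Y=(D-H)^{1/2}v_i+\mathcal N(0,I_p)$ with independent noise. The statistic $w=F^\top X_i+(D-H)^{1/2}Y$ is sufficient for $v_i$. Given $v_i$, it has law $\mathcal N(Dv_i,D)$. Since $D$ is diagonal,

$$\mathbb E[v_i\mid X_i,Y]=(I+D)^{-1}w+\eta,$$

where the $\eta_j$ are independent and are distributed as in Lemma A.1 with $\rho^2=D_{jj}$.

Put $m_i=\mathbb E[v_i\mid X_i]$ and $\bar\eta_i=\mathbb E[\eta\mid X_i]$. Condition the last display on $X_i$, use $\mathbb E[w\mid X_i]=F^\top X_i+(D-H)m_i$, and rearrange:

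$$(I+H)m_i=F^\top X_i+(I+D)\bar\eta_i.$$

Take the inner product with $\Gamma^{1/2}c''/\sqrt d$. Because $(I+H)\Gamma^{1/2}c''=\Gamma^{1/2}c'$, the result is row $i$ of the identity in (10), with $r_i=\bar\eta_i^\top\Gamma^{1/2}c/\sqrt d$.

Conditional Jensen, Lemma A.1 and (A.3) give

$$\mathbb E\|r\|^2\le\sum_j\gamma_jc_j^2\,\mathbb E\eta_j^2\le(1+o(1))\,c^\top Sc,\qquad\operatorname{Var}\|r\|^2\le d\,\mathbb Er_1^4\le C(c^\top Sc)^2/d.$$

Chebyshev's inequality finishes the proof. □

### A.3 EVEN EXACT LABELS ADD LITTLE INFORMATION

**Lemma A.3 (Sub-Gaussian posterior).** *Suppose $\|H\|\le1/(2K^2)$. Given $X_i$, the vector $v_i$ has covariance at most $2K^2I$, and $\mathbb E[e^{b^\top(v_i-m_i)}\mid X_i]\le e^{K^2\|b\|^2}$ for all $b$.*

*Proof.* We use the decomposition of Bauerschmidt & Bodineau (2019). The posterior is proportional to $e^{t^\top v-v^\top Hv/2}\pi^{\otimes p}(dv)$ for some $t$. It suffices to bound the covariance for every $t$, since it is the Hessian of the log-normalizer.

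Let $\lambda=\|H\|$, $N=(\lambda I-H)^{1/2}$ and $\omega=Nv+\mathcal N(0,I)$. The joint law of $(v,\omega)$ is proportional to

$$e^{(t+N\omega)^\top v-\lambda\|v\|^2/2-\|\omega\|^2/2}\,\pi^{\otimes p}(dv)\,d\omega.$$

Given $\omega$, the coordinates of $v$ are independent. Their joint log-normalizer $\Lambda(t+N\omega)$ satisfies $0\preceq\nabla^2\Lambda\preceq K^2I$ by (A1).

The negative log-density of $\omega$ therefore has Hessian at least $(1-\lambda K^2)I\succeq I/2$. The Brascamp–Lieb inequality gives $\operatorname{Var}f(\omega)\le2\mathbb E\|\nabla f\|^2$. Apply it to $f=b^\top\nabla\Lambda(t+N\omega)=\mathbb E[b^\top v\mid\omega]$. By the law of total variance,

$$\operatorname{Var}(b^\top v)\le(K^2+2\lambda K^4)\|b\|^2\le2K^2\|b\|^2.\qquad\square$$

**Lemma A.4 (Labels and side information).** *Every learning rule satisfies (11), even if it sees $\Xi$.*

*Proof.* Exact labels can carry infinite information about $V$. We therefore work with $V'=V+G'$, where $G'$ is a fresh standard Gaussian matrix. Let $I_X$ and $h_X$ denote mutual information and differential entropy at a fixed value of $X$. Let $\mathcal G=\{X^\top X\succeq dI/2\}$. We first show that

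$$\mathbb E\big[\mathbf 1_{\mathcal G}\,I_X(V';\vec y)\big]=o(d/\gamma_1). \tag{A.4}$$

*Noisy labels.* Lemma A.3 gives $\operatorname{Cov}(\theta\mid X)\preceq2K^2I/d$. The Gaussian maximum-entropy bound yields

$$I_X(V';\vec y)\le I_X(V;\vec y)\le\frac n2\log\Big(1+\frac{2K^2\|X\|_F^2}{nd\sigma^2}\Big).$$

Since $\mathbb E\|X\|_F^2\le2nd$, the expectation is at most $\frac n2\log(1+4K^2/\sigma^2)$. This is $o(d/\gamma_1)$ under the second alternative of (A2).

*Bounded density.* Let $U$ have orthonormal columns spanning those of $X$. Put $P=UU^\top$, and let $b$ be the unit vector along $\Gamma^{-1/2}\beta$. Given $X$, the labels depend on $V$ only through $\omega=U^\top Vb\in\mathbb R^n$. By Lemma A.3, $h_X(\omega)\le Cn$.

Since $\|F\|\le1$, we may write $G=G''F^\top+G'''$ with independent Gaussian matrices, where $G''$ is standard. Put $V''=V+G''$, so that $X=V''F^\top+G'''$. Given $(V',V'',X)$, the entries of $V$ are independent. Entry $(i,j)$ has law proportional to $e^{-(v-t_{ij})^2}\pi(dv)$, where $t=(V'+V'')/2$. By Jensen's inequality the normalizer is at least $e^{-1-t_{ij}^2}$. So the density is at most $Ce^{t_{ij}^2}$, and the entropy is at least $-C-t_{ij}^2$.

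For independent scalars $Z_l$ of finite variance and entropy, and a matrix $W$ with orthonormal rows, the Zamir–Feder inequality states that

$$h(WZ)\ge\sum_l\|We_l\|^2h(Z_l)$$

(Zamir & Feder, 1993; see Rioul & Zamir, 2019, eq. (3) and Lemma 2). The linear map $V\mapsto\omega$ has orthonormal rows, and its column $(i,j)$ has squared norm $P_{ii}b_j^2$. These weights sum to $n$. Consequently,

$$I_X(V';\vec y)\le h_X(\omega)-h_X(\omega\mid V',V'')\le Cn+\sum_{i,j}P_{ii}b_j^2\,\mathbb E[t_{ij}^2\mid X].$$

On $\mathcal G$ we have $P_{ii}\le2\|X_i\|^2/d$. Also $\mathbb E[\|X_i\|^2t_{ij}^2]\le Cn$ by Cauchy–Schwarz. So the left side of (A.4) is $O(n)=o(d/\gamma_1)$.

*Conclusion.* Let $e=\hat u/\|\hat u\|$, or $e=0$ if $\hat u=0$. Data processing gives $I(V';T\mid X,\vec y)\le I(V;T)$. With the chain rule and (A.4), this yields $\mathbb E[\mathbf 1_{\mathcal G}I_X(V';e)]=o(d/\gamma_1)$.

For fixed $w$ with $\|w\|\le1$, put

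$$Y(w)=w^\top(V'-\mathbb E[V\mid X])\Gamma^{1/2}c'/\sqrt d.$$

Given $X$, Lemma A.3 makes $Y(w)$ centered and sub-Gaussian with variance proxy $\varsigma^2=(2K^2+1)\gamma_1\|c'\|^2/d$. Thus $\mathbb E[e^{Y(w)^2/(4\varsigma^2)}\mid X]\le\sqrt2$. As in Russo & Zou (2016), apply the Donsker–Varadhan inequality to the joint law of $(V',e)$ and the product of its marginals:

$$\mathbb E[Y(e)^2\mid X]\le4\varsigma^2\big(I_X(V';e)+1\big).$$

Finally, $G'$ is centered and independent of $(V,X,e)$, so removing it can only lower this second moment. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(e^\top(A-\bar A)c')^2\big]=o(\|c'\|^2).$$

Markov's inequality and (A.2) give (11). □

## B A COMPARISON PREDICTOR ON THE FRONTIER

This appendix proves (14). Let $\Xi'$ contain the factors of the retained examples. Put $R=(\Gamma/\tau)^{1/2}$ and $J=\{j:s_j\ge\sqrt\varepsilon\}$. For Gaussian $\pi$, the set $J$ is empty, and the cumulant and Hermite steps are omitted.

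### B.1 THE RULE SEPARATES EVERY USEFUL SPIKE

By (A.1), $\|\Xi'^\top\Xi'/n-I\|=O_P(\varepsilon)$. Given $\Xi'$, the rows $X'_i$ are iid and sub-Gaussian with covariance $I+\Xi'\Gamma\Xi'^\top/d$. With probability tending to one, this covariance lies between $I$ and $2I$. Its top $p$-dimensional eigenspace is the range of $\Xi'$, with eigengap at least $\gamma_p/(2\tau)$.

By (A.1), the sample covariance in Step 1 has error $O_P((\varepsilon\tau)^{-1/2})$. The Davis–Kahan theorem bounds the error in the eigenprojector by a constant times the ratio of this error to the gap, which is $O_P(\varepsilon^{3/2})$. So $\Psi=Q^\top\Xi'/\sqrt n$ satisfies, with probability tending to one,

$$\|\Psi^\top\Psi-I\|<\sqrt\varepsilon. \tag{B.1}$$

Condition also on $Q$. For $i\notin I_1$, we have $Q^\top X'_i=\Psi Rv_i+\mathcal N(0,I_p)$. Write $\psi_j$ for the columns of $\Psi$. The cumulant of order $k+1$ of $w^\top Q^\top X'_i$ is

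$$\mathcal K(w)=\sum_j\mu_j(\psi_j^\top w)^{k+1},\qquad\mu_j=\kappa(\gamma_j/\tau)^{(k+1)/2},\qquad\mu_j^2=k!\,s_j/\tau.$$

**Definition of Step 2.** Take a $1/(2k+2)$-net of the unit sphere with at most $(4k+5)^p$ points. Split $I_2$ into $N=\lceil\varepsilon^3n\rceil\ge p/\varepsilon$ equal groups, discarding any remainder. For each $w$ in the net, estimate the first $k+1$ moments of $w^\top Q^\top X'_i$ by medians of group means.

By the inequalities of Chebyshev and Hoeffding, each estimate has error at most $C\sqrt{N/|I_2|}\le C\varepsilon/\sqrt\tau$, except with probability $e^{-N/8}$. The union of these failures has vanishing probability. A cumulant is a fixed polynomial in the moments, which are bounded. So the resulting estimates $\widehat{\mathcal K}(w)$ also have error at most $C\varepsilon/\sqrt\tau$.

In a fixed enumeration of rational pairs $(\Psi',\mu')$, take the first that satisfies (B.1) and whose polynomial $\mathcal K'$ obeys $|\mathcal K'-\widehat{\mathcal K}|<\sqrt{\varepsilon/\tau}$ on the net. With probability tending to one such a pair exists, because $(\Psi,\mu)$ satisfies these strict inequalities. Let $O$ be the orthogonal polar factor of $\Psi'$, or $I$ if there is no such pair.

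**Lemma B.1 (Separation).** *With probability tending to one, the columns of $O$ can be permuted and their signs changed so that $\Omega=O^\top\Psi$ has $\Omega_{jj}\ge1-o(1)$ uniformly over $j\in J$.*

*Proof.* View $\mathcal K-\mathcal K'$ as a symmetric multilinear form. By Banach's theorem, its norm $m$ equals the supremum of $|\mathcal K(w)-\mathcal K'(w)|$ over unit $w$. Approximating $w$ from the net gives $m\le2\sqrt{\varepsilon/\tau}+m/2$. Hence $m\le4\sqrt{\varepsilon/\tau}$.

Fix $j\in J$, so that $|\mu_j|\ge\varepsilon^{1/4}/\sqrt\tau$. Insert $w=\Psi^{-\top}e_j$, which has norm at most two, into $k-1\ge1$ arguments of the form. Then $\mathcal K$ becomes the matrix $\mu_j\psi_j\psi_j^\top$, and $\mathcal K'$ becomes $\mu_j\Psi'\Delta\Psi'^\top$ for some diagonal $\Delta$. With $x=\Psi'^{-1}\psi_j$, it follows that

$$\|xx^\top-\Delta\|\le C\varepsilon^{1/4},\qquad\|x\|=1+O(\sqrt\varepsilon).$$

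By Weyl's inequality, some $\Delta_{ii}\ge1-C\varepsilon^{1/4}$. Then also $x_i^2\ge1-C\varepsilon^{1/4}$, so $x=\pm e_i+o(1)$. Since $\|\Psi'-O\|\le\sqrt\varepsilon$, we get $\psi_j=\pm Oe_i+o(1)$. By (B.1), different $j$ give different $i$. □

These relabelings do not change $\mathcal L$, so we assume they have been made.

### B.2 HERMITE FEATURES CARRY SIGNAL AND ARE UNCORRELATED WITH THE NOISE

Condition on $\Xi'$, $Q$ and $O$. The rows in $I_3$ remain iid, and we drop their index. A row gives $z=\Omega Rv+g$, where $g=O^\top Q^\top\mathbf g$ and $\mathbf g$ is the noise in that row of $X'$. Thus $z_j=b_j^\top v+g_j$ with $b_j=R\Omega^\top e_j$. Define

$$h_j=\frac{(1+\|b_j\|^2)^{k/2}}{\sqrt{k!}}\,\mathrm{He}_k\Big(\frac{z_j}{\sqrt{1+\|b_j\|^2}}\Big),\qquad M_{lj}=(\Omega_{jl})^k.$$

**Lemma B.2 (Hermite features).** *We have $\mathbb E[gh_j]=0$ and $\Gamma^{1/2}\mathbb E[vh_j]=\operatorname{sgn}(\kappa)S^{1/2}Me_j$. Also $\|M\|\le2$ and $\|M_{JJ}-I\|=o(1)$. Uniformly in $t\in\mathbb R^p$,*

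$$\Big\|\sum_jt_j\big(h_j-\mathrm{He}_k(g_j)/\sqrt{k!}\big)\Big\|_{L^4}\le o(1)\,\|t\|. \tag{B.2}$$

*Proof.* Write $w=(v,g)$. For a symmetric tensor $\mathcal T$ of order $k$ on $\mathbb R^{2p}$, define in multi-index notation

$$W(\mathcal T)=\sum_{|m|=k}\frac{k!}{m!}\,\mathcal T_m\prod_l\mathrm{He}_{m_l}(w_l).$$

The Hermite addition formula says that $\sqrt{k!}\,h_j=W((b_j,e_j)^{\otimes k})$.

Moment matching gives $\mathbb E\,\mathrm{He}_r(w_l)=0$ for $1\le r\le k$. So only $m=ke_l$ contributes to $\mathbb E[w_lh_j]$. The identity $w\,\mathrm{He}_k=\mathrm{He}_{k+1}+k\,\mathrm{He}_{k-1}$ shows that $\mathbb E[w_l\mathrm{He}_k(w_l)]$ equals $\kappa$ for a coordinate of $v$ and zero for a coordinate of $g$. With (6), this proves the two expectations.

The operator norm is submultiplicative under entrywise products, so $\|M\|\le\|\Omega\|^k\le2$. For $j\in J$, the absolute off-diagonal entries in row $j$ of $M$ sum to at most $(\|\Omega\|^2-\Omega_{jj}^2)^{k/2}=o(1)$, because $k\ge2$. The same holds for column $j$. Schur's test gives $\|M_{JJ}-I\|=o(1)$.

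Next, for any coefficients $a_m$,

$$\Big\|\sum_{|m|\le k}a_m\prod_l\mathrm{He}_{m_l}(w_l)\Big\|_{L^4}^2\le C\sum_ma_m^2.$$

To see this, group the nonconstant terms by the largest $l$ with $m_l>0$. The groups are martingale differences of the form $\sum_{r=1}^k\mathrm{He}_r(w_l)P_{l,r}(w_1,\dots,w_{l-1})$, where each $P_{l,r}$ has lower degree. Now apply (A.3), independence, and induction on the degree. In particular, $\|W(\mathcal T)\|_{L^4}\le C\|\mathcal T\|_F$.

Take $\mathcal T=\sum_jt_j[(b_j,e_j)^{\otimes k}-(0,e_j)^{\otimes k}]$. With $\circ$ denoting entrywise powers,

$$\|\mathcal T\|_F^2=t^\top\big[(I+\Omega R^2\Omega^\top)^{\circ k}-I\big]t\le\big[(1+2\gamma_1/\tau)^k-1\big]\|t\|^2.$$

This proves (B.2). □

### B.3 THE TWO LOSSES OF THE COMPARISON PREDICTOR

Let $a$ attain the minimum in (7). Each $a_j$ lies between $0$ and $\beta_j$, since otherwise clipping would lower the objective and preserve feasibility. Define

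$$\alpha=(1-\sqrt\varepsilon)\sqrt\tau\,\Omega^{-\top}\Gamma^{-1}a,\qquad t_j=\mathbf 1_{j\in J}\,\frac{\sqrt{s_j}\,(\beta_j-a_j)}{1+s_j}.$$

By (B.1), $\|\alpha\|\le\sqrt\tau\,\|\Gamma^{-1}a\|$. Therefore $\sqrt\tau\,\|\alpha\|\le\sqrt\ell$ and $\|\alpha\|\le\sqrt\tau/\gamma_p\to0$.

Put $t'=\operatorname{sgn}(\kappa)M_{JJ}^{-1}t_J$, and set

$$f(z)=\alpha^\top z+\sum_{j\in J}t'_jh_j,\qquad u^\circ_i=\mathbf 1_{i\in I_3}\,f(z_i)/\sqrt d.$$

Then $u^\circ\in\mathcal L$. By (B.2) and (A.3), $\mathbb Ef^4\le C$ and $\mathbb Ef^2=\|t\|^2+o(1)$. Lemma B.2 also gives

$$\mathbb E[gf]=\alpha,\qquad\bar a:=\Gamma^{1/2}\mathbb E[vf]=a+S^{1/2}t+o(1).$$

Indeed, the linear term contributes $(1-\sqrt\varepsilon)a$ to $\bar a$. The Hermite terms contribute exactly $S^{1/2}t$ on $J$, and a vector of norm at most $\varepsilon^{1/4}\|M\|\|t'\|$ outside $J$. Consequently,

$$\|\bar a-\beta\|^2+\mathbb Ef^2=\sum_{j\in J}\frac{(\beta_j-a_j)^2}{1+s_j}+\sum_{j\notin J}(\beta_j-a_j)^2+o(1)=\Phi(\ell)+o(1).$$

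It remains to sum over the rows. Let $\chi=|I_3|/d\to1$.

*Test risk.* The vector $A^\top u^\circ=d^{-1}\sum_{i\in I_3}\Gamma^{1/2}v_if(z_i)$ has mean $\chi\bar a$ and total variance at most $C\operatorname{tr}\Gamma/d\to0$. The scalar $\|u^\circ\|^2$ has mean $\chi\,\mathbb Ef^2$ and variance at most $C/d$. Thus $\widetilde{\mathcal E}(u^\circ)=\Phi(\ell)+o_P(1)$, and (5) gives the first part of (14).

*Training predictions.* The component $(I-QQ^\top)\mathbf g$ of the row noise is independent of $z$. Hence $X'^\top u^\circ=d^{-1/2}\sum_{i\in I_3}X'_if(z_i)$ has mean

$$\chi\big(\Xi'\bar a+\sqrt d\,QO\alpha\big).$$

Its total variance is at most $\mathbb E[\|X'_i\|^2f^2]\le Cn$. Therefore

$$\|X'^\top u^\circ\|/\sqrt n\le\sqrt\tau\,\|\alpha\|+O_P(1)\le\sqrt\ell+O_P(1).$$

This proves (14) and completes the proof of Theorem 1. □

## C RELATIONS TO MEMORIZATION AND DENOISING RESULTS

**Constraints on training error.** Cheng et al. (2022) optimize prediction risk under a constraint on training error, and Cheng & Barber (2026) study the question under general priors. Their concern is whether a rule must fit below the noise level. Here the prior is on the covariance as well as the target, and the forced training loss diverges. Warmuth et al. (2024) show that breaking rotation invariance helps with sparse targets. Our spikes are dense, and their law can be arbitrarily close to Gaussian.

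**Sources of the methods.** Montanari & Wu (2022) reveal one factor of a spiked matrix to reduce estimation of the other to row-wise denoising. The role of matching moments at low signal-to-noise ratio is classical (Wu & Verdú, 2010; Guo et al., 2011), and Lemma A.1 is a version of it. The conditioning in Lemma A.2 adapts the projection argument behind Stam's inequality. Separation by cumulants is independent component analysis (Comon, 1994), and Lemma B.1 is an elementary relative of the results of Auddy & Yuan (2020, 2023). The contributions here are the frontier (7), its attainment, and the resulting thresholds and lower bounds for all rules.

**The order of the side information is sharp.** Let $p=1$, fix $b>0$, and take $T=\sqrt{b/\gamma_1}\,V+\mathcal N(0,I_d)$. Then $I(V;T)\le bd/(2\gamma_1)$. The predictor $u=\sqrt b\,T/((1+b)\sqrt d)$ has $A^\top u\to b/(1+b)$ and $\|u\|^2\to b/(1+b)^2$ in probability, so its risk tends to $1/(1+b)$. Given $V$ it is independent of the sample, so $L(u)=O_P(1)$. Step 5 with $\ell=0$ turns it into an interpolator with the same limiting risk. Thus (8) fails with $O(d/\gamma_1)$ nats, even for Gaussian $\pi$.

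**Scope of the assumptions.** Assumption (A2) cannot simply be dropped. If $\pi$ has finite support and $\sigma=0$, then $\theta$ ranges over a finite set, and one example identifies it almost surely. Our proofs use independent entries of $V$ from a fixed law. They do not cover sparsity that increases with $n$, or frames that are exactly orthonormalized after being drawn.
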